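# Local Search and Transfer Learning for Energy–Delay Base Station Switching: An Approximation Scheme under Regular Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that puts base stations (BSs) to sleep must choose among $2^N$ configurations. We prove that, for the standard energy-plus-delay cost, it only needs to examine small changes. If no switch of at most $k(\varepsilon)$ BSs improves a feasible configuration, then its cost is within a factor $1+\varepsilon$ of the optimum. The number $k(\varepsilon)$ does not depend on the size, density or traffic of the network, and no capacity is relaxed. We assume splittable traffic, no wake-up cost, bounded power parameters, a fixed positive delay weight, and static rates that obey a regular path loss law in fixed dimension. Shannon rates with a common power-law exponent qualify. The theorem gives a polynomial-time approximation scheme. It also gives a learner that sees only the traffic state and a noisy, capped cost. The learner reaches a near-optimal action after polynomially many visits to each state, and with high probability its expected cost never exceeds $1+\varepsilon$ times that of a transferred strategy. Our bound on $k(\varepsilon)$ is doubly exponential, but single switches already guarantee a constant factor. If rates may instead be shadowed arbitrarily by a factor of two, no approximation scheme exists unless P = NP.

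## I. Introduction

An active base station (BS) draws much of its power even when it carries little traffic. Putting it to sleep saves that power, but its users move to more distant BSs, where they need more airtime and lengthen the queues. Son *et al.* [1] expressed this tradeoff as one cost, to be minimized over the active set and the user association. They solved the association problem. For the active set they proposed greedy rules motivated by submodular maximization. Abbasi and Ghaderi [2] also used submodularity for BS activation.

Li *et al.* [3] asked whether a controller can minimize the same cost without knowing the traffic, and whether a strategy learned earlier can speed this up. Their transfer actor-critic algorithm, TACT, is motivated by controllers in charge of tens or hundreds of BSs. However, it keeps a separate preference for each of the $2^N$ actions, and its analysis is asymptotic. Later learning schemes, such as the combinatorial bandit of [4], face the same action space. Any efficient learner must exploit some structure of the cost. To our knowledge, no approximation scheme for this cost has been published, even for known traffic.

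The closest results come from facility location. Local search is a polynomial-time approximation scheme (PTAS) for uncapacitated problems in fixed dimension [5], [6]. For capacitated $k$-median in the plane, Cohen-Addad [7] obtained a PTAS by dynamic programming, and noted that local search can fail badly there. In that problem, and in universal facility location [8], a client uses the same capacity wherever it is served. A radio user consumes more capacity at a more distant BS.

Much less is known for such distance-dependent loads. Minimum-load facility location, where clients are unsplittable, has a PTAS on the line [9]. In general metrics it has bicriteria guarantees, such as $O(\varepsilon^{-2})$ times the optimal number of facilities at $2+\varepsilon$ times the allowed load [10]. For arbitrary rates, greedy machine activation has a logarithmic guarantee [11].

Under the assumptions of Section II, this paper makes three contributions.

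- Firstly, every configuration that is locally optimal under switches of $k(\varepsilon)$ BSs is $(1+\varepsilon)$-optimal (Theorem 2). This gives a PTAS. BSs may be arbitrarily dense, cells arbitrarily large, and loads arbitrarily close to one. Single switches give a constant factor (Theorem 1).
- Secondly, a controller can learn such a configuration from noisy, capped costs in polynomially many visits per state (Theorem 3). Its additive learning overhead is controlled by the quality of the transferred strategy, and vanishes if that strategy is already $(1+\varepsilon)$-optimal.
- Thirdly, the assumptions hold for Shannon rates with a common path loss exponent (Lemma 5). Relaxing their regularity condition by a factor of two rules out a PTAS unless P = NP (Theorem 4).

We borrow several tools. Comparing two solutions through a flow decomposition goes back to [12], [8]. Summing test moves over a partition is the method of [5], [6], and planar separators were used for this purpose in [13]. Randomly shifted cubes come from [14], and keeping badly cut facilities open comes from [7]. Two steps are specific to our problem. The delay term lets a heavily used part of the network absorb bounded changes at almost constant prices. The remaining handovers can be reassigned, with a stack, so that they form a planar graph.

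Section II gives the model. Section III analyzes local search, and Section IV turns it into a transfer learning algorithm. Section V examines the assumptions, and Section VI concludes.

**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $z_i$, $r_i(x)$ | Point representing BS $i$, and its distance to location $x$ |
| $h_i(x)$ | Load on BS $i$ if it serves all traffic of $x$ |
| $\rho_i$, $\sigma_i$, $w_i$ | Load, slack and price of BS $i$ |
| $F(S)$, $F^*$ | Cost of the active set $S$, and optimal cost |
| $v(e)$, $\omega(e)$ | Value and weight of a handover $e$ |
| $\Delta_i(\cdot)$ | Net load change at BS $i$ |
| $\ell(Q)$, $\Pi(Q)$ | Side and pool of a cube $Q$ |

## II. System model and problem formulation

### A. System model

The BSs $\mathcal B=\{1,\dots,N\}$ are represented by distinct points $z_i\in\mathbb R^d$. Extra coordinates may encode height and transmit power. Traffic arises at a finite nonempty set of locations $x\in\mathbb R^d$, with $r_i(x)=|x-z_i|>0$. Our approximation bounds do not depend on the number of locations.

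Location $x$ offers traffic $\lambda(x)/\mu(x)>0$. BS $i$ serves it at a rate $c_i(x)>0$ that does not depend on the active set. Put $h_i(x)=\lambda(x)/(\mu(x)c_i(x))$.

An *association* for an active set $S$ consists of fractions $\phi_i(x)\ge0$, $i\in S$, that sum to one for each $x$. The load of BS $i$ is $\rho_i=\sum_x\phi_i(x)h_i(x)$. Sleeping BSs have load zero.

### B. Problem formulation

An active BS costs
$$f_i(\rho)=a_i+g_i(\rho),\qquad g_i(\rho)=b_i\rho+\varsigma\frac{\rho}{1-\rho},$$
with $g_i(\rho)=\infty$ for $\rho\ge1$. This is the cost of [1], [3], where $a_i=q_iP_i$ is the constant power and $b_i=(1-q_i)P_i$. As in [3], switching is free. Define
$$F(S)=\min_\phi\sum_{i\in S}f_i(\rho_i),\qquad F^*=\min_{S\subseteq\mathcal B}F(S).$$

We assume that $F^*<\infty$ and that the following hold for a constant $\kappa\ge1$.

**(A1) Bounded parameters.** $a_i,\varsigma\in[1/\kappa,\kappa]$ and $b_i\in[0,\kappa]$.

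**(A2) Path loss.** If $r_j(x)\ge r_i(x)$, then $h_j(x)\ge\kappa^{-1}\big(r_j(x)/r_i(x)\big)^{1/\kappa}h_i(x)$.

**(A3) Regularity.** There are $\psi_i\in[1/\kappa,\kappa]$ such that, for all $i,j,x$,
$$\psi_jh_j(x)\le\Big(1+\frac{|z_i-z_j|}{r_i(x)}\Big)^{\kappa}\psi_ih_i(x).$$

Assumption (A3) says that two nearby BSs offer almost proportional rates to a distant user. Neither (A2) nor (A3) restricts the traffic.

**Definition 1.** A set $S$ is *$(k,\eta)$-stable* if $F(S)<\infty$ and $F(S')\ge F(S)-\eta$ whenever $|S\triangle S'|\le k$.

Throughout, the constants $C,C_0$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\kappa$. The value of $C$ may change between occurrences.

## III. BS switching operation by local search

### A. Prices and handover paths

Fix a set $S$ with $n:=F(S)<\infty$ and an optimal set $O$. Let $\phi,\phi^*$ be their optimal associations, with loads $\rho_i,\rho_i^*$ and *slacks* $\sigma_i=1-\rho_i$, $\sigma_i^*=1-\rho_i^*$. Write $D=S\setminus O$ and $W=O\setminus S$. Since $f_i(\rho)\ge\kappa^{-1}/(1-\rho)$,
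$$|S|+|O|\le\sum_{i\in S}\frac1{\sigma_i}+\sum_{i\in O}\frac1{\sigma_i^*}\lesssim n.\tag{1}$$

The *price* of $i\in S$ is $w_i=g_i'(\rho_i)\asymp\sigma_i^{-2}$. For $o\in W$ put $w_o=1$. First-order optimality gives the association rule of [1]:
$$\phi_i(x)>0\ \Longrightarrow\ w_ih_i(x)=u(x):=\min_{j\in S}w_jh_j(x).$$

A *handover* $e=(i,x,j)$ of amount $y_e$ moves the fraction $y_e$ of the traffic of $x$ from its *tail* $i$ to its *head* $j$. We require $\phi_i(x)>0$. Its *tail load* is $y_eh_i(x)$, its *head load* is $y_eh_j(x)$, and its *value* is $v(e)=y_eu(x)$. Thus
$$v(e)=w_i\cdot(\text{tail load}),\qquad v(e)\le w_j\cdot(\text{head load})\quad\text{if }j\in S.\tag{2}$$

A *flow* is a finite collection of handovers that takes at most $\phi_i(x)$ of $x$ from $i$, for all $i,x$. A *path* $P$ is a sequence of handovers in which the head and head load of each are the tail and tail load of the next. Executing $P$ changes only two loads. Its start loses an amount $\mathrm{out}(P)$, and its end gains an amount $\mathrm{in}(P)$.

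By (2), values do not decrease along a path. If $P$ has last handover $e$ and end $j$, its *size* is
$$|P|=v(e)+w_j\,\mathrm{in}(P).$$
For a flow or a family of paths $\mathcal Q$, let $\Delta_i(\mathcal Q)$ be the net load change at $i$, and put
$$G(\mathcal Q)=\sum_{i\in S\cup O}\big[g_i(\rho_i+\Delta_i(\mathcal Q))-g_i(\rho_i)\big].$$

**Lemma 1.** There is a finite family $\mathcal P$ of paths such that:

1. each handover $(i,x,j)$ has $i\ne j$ and total amount at most $\phi_i(x)\phi_j^*(x)$;
2. $\rho_i+\Delta_i(\mathcal P)\le\rho_i^*$ for all $i$;
3. no BS is both the start of a path and the end of a path.

*Proof.* The amounts $\phi_i(x)\phi_j^*(x)$, $i\ne j$, satisfy 1 and 2. Among flows satisfying 1 and 2, take one of least total amount.

This flow has no directed cycle. Indeed, a cycle would lie in $S$, and by (2), removing the same small value from each of its handovers would raise no load.

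Now start at a BS whose load decreases, and follow handovers until reaching a BS whose load increases. Subtract the largest multiple of this path that keeps all amounts nonnegative and reverses the sign of no load change. An amount or a load change becomes zero, so repeating this exhausts the flow. ∎

All heads lie in $O$. Hence all traffic of a BS in $D$ is carried by the first handovers of the paths that start there. By 3 and convexity, for $\mathcal Q'\subseteq\mathcal Q\subseteq\mathcal P$ and $i\in S$,
$$g_i(\rho_i+\Delta_i(\mathcal Q))-g_i(\rho_i+\Delta_i(\mathcal Q'))\ge w_i\Delta_i(\mathcal Q\setminus\mathcal Q').\tag{3}$$
A path from $i$ to $j\in S$ has $w_j\,\mathrm{in}(P)\ge w_i\,\mathrm{out}(P)$. So deleting paths that end in $S$ cannot increase $G$. Therefore, if $\mathcal Q\subseteq\mathcal P$ contains all paths that end in $W$, then
$$G(\mathcal Q)\le\sum_{i\in O}g_i(\rho_i^*)-\sum_{i\in S}g_i(\rho_i).\tag{4}$$

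**Lemma 2.** If $S$ is $(1,1)$-stable, the paths ending at any one $o\in W$ have total size $O(1)$, and $\sum_{P\in\mathcal P}|P|\lesssim n$.

*Proof.* Suppose the last handovers of the paths ending at $o$ take load $t_i$ from BS $i$. Their value is $V_i=w_it_i\lesssim\sigma_i^{-2}$. Wake $o$ and execute half of each of these handovers. Then $o$ costs at most $f_o(1/2)\lesssim1$, while $i$ saves at least
$$\frac{\varsigma\,t_i/2}{\sigma_i(\sigma_i+t_i/2)}\gtrsim\min\{V_i,\sqrt{V_i}\}.$$
The function $\min\{V,\sqrt V\}$ is subadditive, so stability gives $\sum_iV_i\lesssim1$. These paths also deliver load less than one to $o$. This proves the first claim.

The paths ending at $j\in S$ have total size at most $2w_j\Delta_j(\mathcal P)\le2w_j\sigma_j\lesssim1/\sigma_j$. Now apply (1). ∎

**Theorem 1.** Under (A1) and (A3), every $(1,\frac1{2\kappa})$-stable set $S$ satisfies $F(S)\lesssim F^*$.

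*Proof.* Let $\mathcal P_o$ consist of the paths ending at $o\in W$. Stability gives $a_o+G(\mathcal P_o)\ge-1$. Convexity and Lemma 1(3) give $\sum_oG(\mathcal P_o)\le G(\bigcup_o\mathcal P_o)$. By (4),
$$\sum_{i\in S}g_i(\rho_i)\le F^*+|O|\lesssim F^*.$$

It remains to bound $|S|$. Call $i\in S$ light if $\rho_i\le c$, for a small constant $c$. Only $O(F^*/c)$ BSs are not light. Suppose more than $(1+1/c)|O|$ are light, and let $\pi(o)$ be a light BS nearest to $o\in O$. Then some light $i\notin\pi(O)$ has
$$\sum_{x,o}\phi_i(x)\phi_o^*(x)h_o(x)\le c.$$
Put $i$ to sleep, and send the fraction $\phi_i(x)\phi_o^*(x)$ of $x$ to $\pi(o)$. We have $|z_{\pi(o)}-z_o|\le r_i(x)+r_o(x)$. Applying (A3) to whichever of $i,o$ is farther from $x$ gives $h_{\pi(o)}(x)\lesssim h_i(x)+h_o(x)$. The total added load is thus $O(c)$, and it falls on light BSs. For small $c$ it costs less than $1/(2\kappa)$. Since $a_i\ge1/\kappa$ is saved, this contradicts stability. ∎

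### B. Backups, pools and blocks

From now on, $S$ is $(1,1)$-stable and $\varepsilon$ is smaller than a suitable constant. The constructions below are used only in the analysis.

*(i) Cubes.* Translate so that all $z_i$ lie in $[0,L)^d$. Take the root cube $[0,2L)^d-U$, with $U$ uniform in $[0,L)^d$, and bisect it repeatedly. A *cube* is a cell of this hierarchy, and $\ell(Q)$ is its side.

Let $\mathrm{str}(i,j)$ be the side of the smallest cube containing $z_i$ and $z_j$, divided by $|z_i-z_j|$. The cubes of side $\ell$ separate two points at distance $r$ with probability at most $dr/\ell$. Hence $\Pr(\mathrm{str}(i,j)>t)\le2d/t$, and $\mathbb E\sqrt{\mathrm{str}(i,j)}\lesssim1$.

For $i\in D$, let $o_i$ be a nearest BS of $O$. By Lemma 1(1), all tail and head loads of $\mathcal P$ sum to $O(n)$. We can therefore fix $U$ so that
$$\sum_{i\in D}\sqrt{\mathrm{str}(i,o_i)}+\sum_{e=(i,x,j)\text{ in }\mathcal P}y_e\big(h_i(x)+h_j(x)\big)\sqrt{\mathrm{str}(i,j)}\lesssim n.\tag{5}$$

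*(ii) Backups.* Order $S\cup O$ so that the BSs in each cube form an interval. Mark all of $O$ and every $\lceil1/\varepsilon\rceil$-th member of $D$. For an unmarked $i$, consider the previous and the next marked BS, where they exist. The *backup* $\hat\imath$ is the one that shares the smaller cube with $i$. Let $\ell_i$ be the side of that cube.

A run of unmarked BSs has length at most $1/\varepsilon$. So each BS is the backup of at most $2/\varepsilon$ others, and each cube separates at most $2/\varepsilon$ pairs $\{i,\hat\imath\}$. Also $\ell_i\le\mathrm{str}(i,o_i)\,|z_i-z_{o_i}|$.

Let $D_0$ consist of the unmarked $i\in D$ such that

- $\sigma_i\ge\varepsilon$ and $\min\{\sigma_{\hat\imath},\sigma^*_{\hat\imath}\}\ge\varepsilon^2$;
- $\mathrm{str}(i,o_i)\le\varepsilon^{-2}$;
- the paths starting at $i$ have total size at most $1/\varepsilon$.

By (1), (5) and Lemma 2, $|D\setminus D_0|\lesssim\varepsilon n$. Only BSs of $D_0$ will be put to sleep. Let $\mathcal P_0$ consist of the paths that start in $D_0$ or end in $W$. By (4),
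$$\sum_{o\in W}a_o-\sum_{i\in D_0}a_i+G(\mathcal P_0)\le F^*-F(S)+C\varepsilon n.\tag{6}$$

For $i\in D_0$ and any $j\in O$, we have $|z_i-z_{\hat\imath}|\lesssim\varepsilon^{-2}(r_i(x)+r_j(x))$. Apply (A3) to whichever of $i,j$ is farther from $x$. This gives a number $\beta\asymp\varepsilon^{2\kappa}$, with $\beta\le1$, such that
$$\beta h_{\hat\imath}(x)\le\max\{u(x),w_jh_j(x)\}\quad\text{whenever }\phi_i(x)>0.$$

Consider an amount $y$ of $x$ served by $i$. Its *value* is $y\,u(x)$. Its *weight* is $y\max\{u(x),\beta h_{\hat\imath}(x)\}$ if $i\in D_0$, and equals its value otherwise. The weight $\omega(e)$ of a handover is the weight of the traffic that it moves. If its head $j$ lies in $O$, then
$$\omega(e)\le\max\{v(e),\,w_j\cdot(\text{head load})\}.\tag{7}$$
In particular, $\omega(e)\le|P|$ for each handover $e$ of a path $P\in\mathcal P$.

*(iii) Pools.* The *pool* of a cube $Q$ is the distant traffic of its BSs:
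$$\Pi(Q)=\{(i,x):z_i\in Q,\ \phi_i(x)>0,\ \ell(Q)\le\varepsilon r_i(x)\}.$$
Its value is $\sum_{(i,x)\in\Pi(Q)}\phi_i(x)u(x)$.

**Lemma 3.** If $(i,x)$ and $(j,x')$ lie in one pool, then $w_jh_j(x)\le(1+C\varepsilon)u(x)$.

*Proof.* Since $j$ serves $x'$, we have $w_jh_j(x')\le w_ih_i(x')$. By (A3) at $x'$, it follows that $w_j/\psi_j\le(1+C\varepsilon)w_i/\psi_i$. By (A3) at $x$, we have $\psi_jh_j(x)\le(1+C\varepsilon)\psi_ih_i(x)$. Multiply the last two inequalities. ∎

The *depth* of a handover $(i,x,j)$ is the largest value of a pool containing $(i,x)$. A tiny cube around $z_i$ shows that it is at least $w_i\rho_i$. The *depth* of a path is the maximum of the depths of its handovers and the price of its end.

*(iv) Blocks.* Put $\xi=\beta\varepsilon^5$, and let $K\ge1/\xi$. A path of $\mathcal P_0$ is *shallow* if its depth is at most $K$. Let $\Delta_i^{\rm sh}$ be the net load change caused by the shallow paths.

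A BS of $S\cup O$ is *cold* if $w_i\le2K$. Every BS on a shallow path is cold, because $w_i\lesssim1$ when $\rho_i<1/2$. The BSs of $W\cup D_0$ and the backups of $D_0$ are also cold.

**Lemma 4.** There is a constant $C_0\ge1$ with the following property. For every $K\ge1/\xi$, there are a partition of the cold BSs into *blocks* of size at most $K^{C_0}$ and a flow $Y$ with heads in $O$ such that:

**(a)** Each handover of $Y$ stays within one block. For all $i,x$, the flow $Y$ takes no more of $x$ from $i$ than the shallow paths do.

**(b)** All but $O(n/K)$ BSs of $D_0$ share a block with their backups.

**(c)** The traffic that the shallow paths take from $D_0$, but $Y$ does not, has weight $O(n/K)$.

**(d)** For $i\in(S\cup O)\setminus D_0$ we have $\Delta_i(Y)\le\Delta_i^{\rm sh}+\gamma_i$, where $\gamma_i\ge0$ and
$$\Delta_i^{\rm sh}+\gamma_i\le\max\{\Delta_i^{\rm sh},0\}\ \ (i\in S\setminus D_0),\qquad\gamma_o\le\sigma_o^*/2\ \ (o\in W),$$
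$$\sum_{i\in S\setminus D_0}w_i\gamma_i+\sum_{o\in W}\frac{\gamma_o}{(\sigma_o^*)^2}\lesssim\frac nK.$$

The proof is in the Appendix. In outline, shallow paths place bounded weight on each edge of the tree of cubes, except for the final descent of each handover to its head. We reassign these heads so that the descents do not cross, apply the planar separator theorem, and remove any resulting overload.

### C. Near-optimality of stable configurations

**Theorem 2.** Assume (A1)–(A3). For every $\varepsilon\in(0,1/2)$ there are $k\le\exp\exp(\varepsilon^{-C})$ and $\eta=\varepsilon/C$, depending only on $\varepsilon,d,\kappa$, such that every $(k,\eta)$-stable set $S$ satisfies
$$F(S)\le(1+\varepsilon)F^*.$$

*Proof.* For small $\varepsilon$, we show that a $(k,\varepsilon)$-stable set has $F(S)-F^*\le C\varepsilon n$. Since $n=F(S)$, rescaling $\varepsilon$ gives the theorem.

**Choice of scale.** Let $K_0=1/\xi$ and $K_{t+1}=K_t^{2C_0+2}$. By Lemma 2, there is $t<\lceil1/\xi\rceil$ such that the paths of $\mathcal P_0$ with depth in $(K_t,K_{t+1}]$ have total size $O(\xi n)$. Call these paths *medium*, and put $K=K_t$ and $K'=K_{t+1}$. Paths of $\mathcal P_0$ and handovers are *deep* if their depth exceeds $K'$.

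Apply Lemma 4 with this $K$. The blocks have size at most
$$k:=\big\lceil K_{\lceil1/\xi\rceil}^{C_0}\big\rceil\le\exp\exp(\varepsilon^{-C}).$$
For each block $A$ we build a test move from $(S,\phi)$ that switches only BSs of $A$.

**Step 1: shallow paths.** Wake $W\cap A$, and execute the handovers of $Y$ within $A$.

**Step 2: deep paths.** Treat each deep path $P$ as follows.

- *Front part.* Suppose $P$ starts in $D_0\cap A$. Execute the handovers before its first deep handover $e=(i,x,j)$. Then move the amount $y_e$ of $x$ from $i$ into a pool, as described below. If $P$ has no deep handover, its end has price above $K'$, and we execute all of $P$.
- *Back part.* Suppose $P$ ends in $W\cap A$. Then it has a last deep handover $e=(i,x,j)$. Execute $e$ and all later handovers, and refill $i$ from a pool, as described below.
- *Exception.* If both cases apply and $P$ has exactly one deep handover, execute all of $P$ instead.

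In each case, we use a pool of value above $K'$ that contains $(i,x)$. Its *reserve* is the part of its traffic that is served outside $A$ and is not taken by the handovers just listed.

The paths that start in $D_0\cap A$ or end in $W\cap A$ have total size $B\lesssim K^{C_0}/\varepsilon$. Each front or back part takes pool traffic through at most one handover, since only deep handovers can do so. Step 1 takes none. The BSs of $A$ serve traffic of value at most $2K^{C_0+1}$. So the reserve has value
$$M\ge K'-2B-2K^{C_0+1}\ge K'/2.$$
Let $M_{i'}\le w_{i'}$ be the part of this value served by BS $i'$.

For a front part, give each $i'$ the share $M_{i'}/M$ of the amount $y_e$ of $x$. By Lemma 3, its load rises by at most $(1+C\varepsilon)v(e)M_{i'}/(Mw_{i'})$.

For a back part, move the fraction $v(e)/((1+C\varepsilon)M)$ of all reserve traffic to $i$, with $C$ as in Lemma 3. Then $i$ gains no more load than it loses through $e$. These fractions sum to at most $2B/K'\le1$, so the traffic is available. Because of the exception, no BS of $D_0\cap A$ is refilled.

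**Step 3: sleeping.** Each $i\in D_0\cap A$ now keeps only the traffic of medium paths and that of Lemma 4(c). Suppose that $\hat\imath\in A$ and that this leftover has weight at most $\beta\varepsilon^3/8$. Then move it to $\hat\imath$ and put $i$ to sleep. Otherwise leave $i$ active.

We now bound the cost changes, summed over the test moves of all blocks. The same bounds show that all loads stay below one.

**Costs outside the block.** The load change at $i'\in S\setminus A$ is at most the sum of its signed contributions from Step 2. These come from its pool shares and from whole paths that end at $i'$. Since $M_{i'}\le\min\{M,w_{i'}\}$, the pool share for a path $P$ has absolute value at most
$$C|P|\frac{M_{i'}}{Mw_{i'}}\le\frac{C|P|}{\sqrt{Mw_{i'}}}\lesssim\frac{|P|\,\sigma_{i'}}{\sqrt{K'}}.$$
The last bound also holds for a whole path that ends at $i'$, because then $w_{i'}>K'$. Thus, within one move, the absolute contributions sum to $O(B\sigma_{i'}/\sqrt{K'})\le\varepsilon\sigma_{i'}$. For $|t|\le\varepsilon\sigma_{i'}$,
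$$g_{i'}(\rho_{i'}+t)-g_{i'}(\rho_{i'})\le w_{i'}t+C\varepsilon w_{i'}|t|.$$

Up to an error $C\varepsilon|P|$, a front part therefore costs at most the value of the first deep handover. If there is none, it costs at most $w_j\,\mathrm{in}(P)$, where $j$ is the end. Up to the same error, a back part saves the value of the last deep handover. Values do not decrease along $P$. So a deep path from $i$ to $j$ contributes in total at most $C\varepsilon|P|$ plus
$$\begin{cases}0,&i\in D_0,\ j\in W,\\ w_j\,\mathrm{in}(P),&i\in D_0,\ j\in S,\\ -w_i\,\mathrm{out}(P),&i\notin D_0,\ j\in W.\end{cases}$$
All cost changes outside the moving blocks thus sum to at most
$$\sum_{i\in S\setminus D_0}w_i\Delta_i(\text{deep paths})+C\varepsilon n.\tag{8}$$

**Costs inside the block, before Step 3.** A BS $o\in W$ has load at most $\Delta_o(\mathcal P_0)+\gamma_o\le\rho_o^*+\sigma_o^*/2$. Its cost is therefore at most
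$$f_o(\Delta_o(\mathcal P_0))+C\gamma_o/(\sigma_o^*)^2.\tag{9}$$

In the move of its own block, a cold $i\in S\setminus D_0$ has load at most $\rho_i+\Delta_i^{\rm sh}+\gamma_i\le\max\{\rho_i,\rho_i^*\}$. By Lemma 4(d), its cost change is at most $g_i(\rho_i+\Delta_i^{\rm sh})-g_i(\rho_i)+w_i\gamma_i$. By (3), this is at most
$$g_i(\rho_i+\Delta_i(\mathcal P_0))-g_i(\rho_i)-w_i\Delta_i(\text{deep paths})-w_i\Delta_i(\text{medium paths})+w_i\gamma_i.\tag{10}$$
If $i$ is not cold, then $\Delta_i^{\rm sh}=0$, and (10) is nonnegative by (3). We may therefore sum (10) over all of $S\setminus D_0$. Its deep terms cancel those of (8), and its medium terms sum to $O(\xi n)$.

**Costs of Step 3.** The total leftover weight is $O(\xi n)$. Before Step 3, a backup has slack at least $\varepsilon^2/2$. It receives load at most $(2/\varepsilon)(\varepsilon^3/8)=\varepsilon^2/4$, so its marginal cost stays $O(\varepsilon^{-4})$. All backups together pay $O(\varepsilon^{-4}\xi n/\beta)=O(\varepsilon n)$.

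The number of BSs of $D_0$ left active is $O(n/K+\xi n/(\beta\varepsilon^3))=O(\varepsilon^2n)$. Each costs at most $f_i(\rho_i)\lesssim1/\varepsilon$. So the cost changes of the BSs of $D_0$ in their own moves sum to at most $-\sum_{i\in D_0}f_i(\rho_i)+C\varepsilon n$.

**Summation.** Add these bounds to (8)–(10), and use Lemma 4(d) and (6). If $S_A$ is the active set after the move of block $A$, we obtain
$$\sum_A\big[F(S_A)-F(S)\big]\le F^*-F(S)+C\varepsilon n.$$
There are $O(n)$ blocks, and by stability each term on the left is at least $-\varepsilon$. Hence $F(S)-F^*\le C\varepsilon n$. ∎

**Corollary 1.** For fixed $d$ and $\kappa$, local search is a PTAS for BS switching under (A1)–(A3).

*Proof.* Start from $\mathcal B$, whose cost is at most $F^*+\kappa N$. Evaluate $F$ to within $\eta/8$ on the at most $(N+1)^k$ sets within $k$ switches. Each evaluation is a convex program, which the ellipsoid method solves in polynomial time for rational data.

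Move to the best set if its estimated gain exceeds $3\eta/4$, and stop otherwise. Each move saves more than $\eta/2$, so there are $O(N/\varepsilon)$ moves. The final set is $(k,\eta)$-stable. ∎

## IV. Transfer learning for BS switching operation

### A. Motivation and formulation

Local search uses only values of the cost. It needs neither the positions, the rates nor the traffic, and it can start from any action. It thus suits the learning and transfer problem of [3].

Let $\mathcal S$ be a finite set of traffic states. We assume that each state $s$ determines an unknown traffic profile satisfying Section II, with cost $F_s$ and optimum $F_s^*$. At stage $t$ the controller sees the state $s^{(t)}$ and chooses an active set $S^{(t)}$. The states may follow a Markov chain, a periodic pattern, or any other nonanticipating process. Users associate optimally with the active BSs.

We model the emergency response of [3] by a known cap $\bar C\ge1+\max_sF_s(\mathcal B)$. The expected cost of an action is
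$$\bar F_s(S)=\min\{F_s(S),\bar C\}.$$
The controller observes this number plus noise. Given the past, the state and the action, the noise has mean zero and absolute value at most $\bar C$.

A source task supplies an arbitrary action $S_s^{\rm e}$ for each state, for example the action that TACT prefers there. Take $k$ and $\eta\le1/2$ from Theorem 2. For a failure probability $\delta\in(0,1)$, set
$$J=(N+1)^k+1,\quad R=\Big\lceil\frac{2\bar C}\eta\Big\rceil+1,\quad T_0=\Big\lceil\frac{\kappa\bar C}\varepsilon\Big\rceil,\quad m=\Big\lceil\frac{128\bar C^2}{\eta^2}\ln\frac{2|\mathcal S|JR}\delta\Big\rceil.$$

> **Algorithm 1: Local actor-critic with transfer** (one copy for each state $s$)
>
> **Initialization:** set the incumbent action $I$ to $S_s^{\rm e}$.
>
> **Repeat the following round:**
> 1. The candidates are $\mathcal B$ and all sets within $k$ switches of $I$, including $I$.
> 2. At every $T_0$-th visit to $s$, try a candidate. At all other visits, execute $I$. Continue until each candidate has had $m$ trials.
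> 3. The critic averages the observed costs of each candidate in this round.
> 4. If the lowest average is more than $3\eta/4$ below that of $I$, the actor replaces $I$ by that candidate. Otherwise it stops all trials and keeps $I$.

### B. Convergence analysis

Measure the defect of the transferred action by
$$\Gamma_s=\max\{0,\ \bar F_s(S_s^{\rm e})-(1+\varepsilon)F_s^*\}.$$

**Theorem 3.** In the model of Section IV-A, under (A1)–(A3), the following hold with probability at least $1-\delta$.

1. Each copy of Algorithm 1 stops its trials within $O(T_0JmN/\varepsilon)$ visits to its state. Its final action satisfies $F_s(I)\le(1+\varepsilon)F_s^*$.
2. For every horizon $T$,
$$\sum_{t\le T}\bar F_{s^{(t)}}(S^{(t)})\le(1+2\varepsilon)\sum_{t\le T}F^*_{s^{(t)}}+2T_0Jm\sum_s\Big(\Gamma_s+\frac{\min\{\Gamma_s,\kappa N+1\}^2}{\eta}\Big).$$
3. For every horizon $T$,
$$\sum_{t\le T}\bar F_{s^{(t)}}(S^{(t)})\le(1+\varepsilon)\sum_{t\le T}\bar F_{s^{(t)}}(S^{\rm e}_{s^{(t)}}).$$

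*Proof.* Apply the Azuma–Hoeffding inequality and a union bound. With probability at least $1-\delta$, every average computed in the first $R$ rounds of any copy is accurate to $\eta/8$. We work on this event. Each replacement lowers $\bar F_s(I)$ by more than $\eta/2$, so there are at most $R$ rounds.

When a copy stops, $\bar F_s(I)\le\bar F_s(S')+\eta$ for every candidate $S'$. Taking $S'=\mathcal B$ shows that $\bar F_s(I)<\bar C$, so $\bar F_s(I)=F_s(I)$. Hence $I$ is $(k,\eta)$-stable, and Theorem 2 applies. After the first round,
$$\bar F_s(I)\le F_s(\mathcal B)+\eta\le F_s^*+\kappa N+1.$$
A round lasts at most $T_0Jm$ visits. This proves 1.

Consider the excess of $\bar F_s(I)$ over $(1+\varepsilon)F_s^*$. It is at most $\Gamma_s$ in the first round, and at most $\Gamma'=\min\{\Gamma_s,\kappa N+1\}$ afterwards. It is positive in at most $1+2\Gamma'/\eta$ later rounds.

Up to any time, trials make up at most a fraction $1/T_0$ of the visits to $s$. Each costs at most $\bar C\le T_0\varepsilon F_s^*$, since $F_s^*\ge1/\kappa$. Together these bounds prove 2. They also prove 3, because $\bar F_s(I)$ never increases and $F_s^*\le\bar F_s(S_s^{\rm e})$. ∎

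For fixed $\varepsilon$, the number of visits in 1 is polynomial in $N$, $\bar C$ and $\ln(|\mathcal S|/\delta)$. When the states do not depend on the actions, $\sum_tF^*_{s^{(t)}}$ is a lower bound for every controller, including one that knows all future traffic.

## V. Analysis of the assumptions

We first check the usual radio model. Let BS $i$ stand at $y_i\in\mathbb R^2$, with height $t_i\ge1$ and transmit power $\psi_i\in[\psi_{\min},\psi_{\max}]$, where $\psi_{\min}>0$. Suppose that no two BSs agree in all three. Let $I(x)\ge1$ be an arbitrary static level of noise plus interference, and let $\alpha\ge1$.

**Lemma 5.** The rates
$$c_i(x)=\ln\Big(1+\frac{\psi_i}{I(x)\,(|x-y_i|^2+t_i^2)^{\alpha/2}}\Big)$$
satisfy (A2) and (A3) with $d=4$ and with $\kappa$ depending only on $\alpha,\psi_{\min},\psi_{\max}$.

*Proof.* Constants here depend on these three parameters. Represent a BS by $z=(y,t,\psi)$ and a location by $(x,0,0)$. The physical distance $\varrho=(|x-y|^2+t^2)^{1/2}\ge1$ is comparable to their distance $r$ in $\mathbb R^4$. Up to a factor depending only on $x$,
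$$\psi h=\varrho^\alpha\,\Phi\big(\psi\varrho^{-\alpha}/I(x)\big),\qquad\Phi(v)=\frac v{\ln(1+v)}.$$
The function $\ln\Phi$ is bounded and Lipschitz on $(0,\psi_{\max}]$. Hence $\psi h\asymp r^\alpha$, which gives (A2), and $|\nabla_z\ln(\psi h)|\lesssim1/r$.

If $|z_i-z_j|\le r_i(x)/2$, integrating this gradient along the segment gives (A3). Otherwise (A3) follows from $\psi h\asymp r^\alpha$, after enlarging $\kappa$. ∎

The pure energy problem, $\varsigma=0$, is covered only with a load margin. Let $E_\varepsilon$ be the least energy attainable with all loads at most $1-\varepsilon$. With the artificial weight $\varsigma=\varepsilon^2$, we have $F^*\le(1+\kappa\varepsilon)E_\varepsilon$. Apply Corollary 1 with $\max\{\kappa,\varepsilon^{-2}\}$ in place of $\kappa$. For fixed $\varepsilon$, it finds in polynomial time a feasible solution of energy at most $(1+\varepsilon)(1+\kappa\varepsilon)E_\varepsilon$.

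Finally, (A3) cannot be replaced by its version up to a constant factor.

**Theorem 4.** Suppose (A1) and (A2) hold with $d=3$ and $\kappa=2$, but the right side of (A3) is multiplied by two. Then there is $\varepsilon_0>0$ such that approximating $F^*$ within a factor $1+\varepsilon_0$ is NP-hard.

*Proof.* Petrank [15] proved the following for some $\delta_0>0$. Given a three-dimensional matching instance on $3q$ elements, it is NP-hard to distinguish whether it has $q$ disjoint triples or at most $(1-\delta_0)q$.

Create a BS for each triple and a location for each element. Place the BSs on a circle and the locations on its axis, so that $r_i(x)$ does not depend on $i$. Put $h_i(x)=1/6$ if $x$ belongs to triple $i$, and $h_i(x)=1/3$ otherwise. Take $a_i=\varsigma=1$ and $b_i=0$. The stated conditions hold, and
$$f_i(\rho)=\frac1{1-\rho}\ge4\rho+(1-2\rho)^2.$$
A perfect matching gives cost $2q$.

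Conversely, let $F(S)\le2q(1+\varepsilon)$ with $\varepsilon\le1$, so that $|S|\le4q$. If $q'$ elements lie in no triple of $S$, then $\sum_i\rho_i\ge q/2+q'/6$. Hence $q'\le3\varepsilon q$ and $\sum_{i\in S}(1-2\rho_i)^2\le2\varepsilon q$. By the Cauchy–Schwarz inequality,
$$|S|=\sum_{i\in S}2\rho_i+\sum_{i\in S}(1-2\rho_i)\le(1+\varepsilon+\sqrt{8\varepsilon})\,q.$$
List the triples of $S$ in any order. A triple that meets an earlier one covers at most two new elements. So at least $3q-q'-2|S|\ge(1-O(\sqrt\varepsilon))q$ triples meet no earlier one. They form a matching, and for small $\varepsilon$ it has more than $(1-\delta_0)q$ triples. ∎

## VI. Conclusion

Under regular path loss, bounded power parameters and a fixed positive delay weight, every local optimum of the energy-plus-delay cost over $k(\varepsilon)$ switches is within $1+\varepsilon$ of the global optimum. This yields a PTAS, and a learner that improves a transferred strategy from cost observations in polynomially many visits per state.

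Our bound on $k(\varepsilon)$ is far too large for direct use, and we do not know its true order. We have not treated wake-up costs, interference that depends on the active set, or states that describe the traffic only coarsely.

## Appendix

*Proof of Lemma 4.* Let $Y_1$ be the flow formed by the shallow paths. Its tail and head loads sum to $O(n)$. All its BSs are cold, so (2) and (7) give
$$\omega(e)\le2K\,(\text{tail load}+\text{head load}).\tag{11}$$

The total weight of $Y_1$ entering or leaving any BS is $O(K)$:

- the weight entering $j\in S$ is at most $w_j\rho_j^*\le2K$;
- the weight entering $o\in W$ is $O(1)$, by Lemma 2;
- the weight leaving $i\notin D_0$ is at most $w_i\rho_i\le2K$;
- the weight leaving $i\in D_0$ is at most $1/\varepsilon$.

Put $\theta=K^{-12\kappa}$ and $\Lambda=K^{4\kappa}$.

**1. Head cubes and tokens.** For $e=(i,x,j)$ in $Y_1$, let $R_e=\max\{r_i(x),r_j(x)\}$. Let $H_e$ be the largest cube that contains $z_j$ and has side at most $\theta R_e$. We will allow the head of $e$ to change within $H_e$. Assign to $e$ a quantity
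$$\tau(e)=y_e\max_{j'\in O,\ z_{j'}\in H_e}\psi_{j'}h_{j'}(x)+\theta\,\omega(e)$$
of *tokens*. For $j\in O$ define
$$\chi_j=\sum_{e\text{ with head }j}\big(\tau(e)/\psi_j-y_eh_j(x)\big)\ge0.$$

If $r_j(x)\ge\sqrt\theta\,r_i(x)$, then $H_e$ has diameter $O(\sqrt\theta\,r_j(x))$. By (A3), the maximum above is at most $(1+C\sqrt\theta)\psi_jh_j(x)$. Otherwise, every BS in $H_e$ is within $O(\sqrt\theta\,r_i(x))$ of $x$. By (A2), the maximum is then $O(\theta^{1/(2\kappa)}h_i(x))$. With (11), this gives
$$\sum_j\chi_j\lesssim(\theta^{1/(2\kappa)}+\theta K)\,n\lesssim K^{-6}n.\tag{12}$$

**2. Cancelling exceptional handovers.** Call $j\in O$ *fragile* if $\chi_j>K^{-2}$ or $\sigma_j^*<2K^{-2}$. By (1) and (12), there are $O(n/K^2)$ fragile BSs. Put $R_e'=\max\{r_i(x),\ell_i\}$ if $i\in D_0$, and $R_e'=r_i(x)$ otherwise. Cancel $e=(i,x,j)$ in each of the following cases.

- *Its head is fragile.* These handovers have total weight $O(n/K)$.
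- *$\mathrm{str}(i,j)>\Lambda$.* By (5) and (11), these have total weight $O(Kn/\sqrt\Lambda)=O(n/K)$.
- *$R_e>\Lambda R_e'$.* Then $i$, and also $\hat\imath$ if $i\in D_0$, are within $O(r_j(x)/\Lambda)$ of $x$. By (A2), $\omega(e)\lesssim K\Lambda^{-1/\kappa}\cdot(\text{head load})$. These have total weight $O(n/K^3)$.

**3. Bounded congestion.** Say that a surviving $e=(i,x,j)$ *crosses* a cube $Q$ if exactly one of $z_i\in Q$ and $H_e\subseteq Q$ holds. We claim that the handovers crossing $Q$ have total weight at most $K^C$.

If $e$ crosses $Q$, then either $Q\subsetneq H_e$, or $Q$ contains exactly one of $z_i,z_j$. Since $|z_i-z_j|\le2R_e$, both cases give
$$\ell(Q)\le2\Lambda R_e\le2\Lambda^2R_e'.$$
If $z_i\notin Q$, then $H_e\subseteq Q$ and $H_e$ is not the root, so $\ell(Q)>\theta R_e/2$. Thus $z_i$ is always within $4\ell(Q)/\theta$ of $Q$.

Cover the BSs in this neighborhood by cubes $Q'$ of the largest side not exceeding $\varepsilon\ell(Q)/(4\Lambda^2)$. At most $K^C$ cubes are needed. Fix one, and consider the crossing handovers with tail in it. They satisfy $R_e'\ge2\ell(Q')/\varepsilon$, and are of two kinds.

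- *$R_e'=r_i(x)$.* Then $(i,x)\in\Pi(Q')$. This pool has value at most $K$, since $e$ lies on a shallow path. Also $\omega(e)\lesssim v(e)$: if $i\in D_0$, then $\ell_i\le r_i(x)$, and (A3) gives $h_{\hat\imath}(x)\lesssim h_i(x)$. These handovers have total weight $O(K)$.
- *$i\in D_0$ and $R_e'=\ell_i$.* Then $Q'$ separates $i$ from its backup. There are at most $2/\varepsilon$ such tails, and at most $2/\varepsilon^2$ weight leaves them.

This proves the claim.

**4. Regions.** Form the tree of cubes that contain a BS of $S\cup O$. Stop at a level so fine that each leaf holds one such BS and every $H_e$ is a node. Identify the leaves with their BSs.

Choose an integer $p\le K^C$ that is at least $K$ times both the bound of the claim and $2/\varepsilon$. Working upwards, cut the edge above a node whenever its remaining subtree holds at least $p$ BSs. This cuts at most $|S\cup O|/p$ edges. The resulting connected *regions* hold at most $2^dp$ BSs each.

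Cancel $e=(i,x,j)$ if the leaf $i$ and the node $H_e$ lie in different regions. Such an $e$ crosses the cube below a cut edge, so the cancelled weight is $O(n/K)$. In the same way, only $O(n/K)$ pairs $\{i,\hat\imath\}$ are split between regions.

**5. Reassigning heads with a stack.** Traverse the tree depth first. On reaching a leaf $j$, push tokens labelled $j$ onto a stack. Their quantity is the sum of $\tau(e)$ over the surviving $e$ with head $j$. On leaving a node $H$ for the last time, pop $\tau(e)$ tokens for each surviving $e$ with $H_e=H$. Split $e$ in proportion to the labels popped, and make these labels the new heads.

Every handover with $H_e\subseteq H$ had its old head in $H$. By induction, the tokens pushed inside $H$ suffice for all pops inside $H$, and those that remain lie on top of the stack. So all new heads of $e$ lie in $H_e$. They are cold and not fragile, since they were heads of surviving handovers.

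A part of a handover that uses $\tau'$ tokens labelled $j$ has head load at most $\tau'/\psi_j$ and weight at most $\tau'/\theta$. Hence the load entering $j$ exceeds that under $Y_1$ by at most $\chi_j$, and the weight entering $j$ is $O(1/\theta)$.

Add to the tree a chord from each $H_e$ to each new head of $e$. In a plane drawing, the traversal walks once around the tree. Each chord joins the place where a token was pushed to the place where it was popped. For a stack, these time intervals are nested or disjoint. So the chords can be drawn without crossings, and the graph is planar.

**6. Blocks.** Contract every region to a vertex. This gives a planar graph with $\nu\le|S\cup O|/p+1$ vertices. By Lipton and Tarjan [16], for any $q\ge1$ one can remove $O(\nu/\sqrt q)$ vertices from such a graph so that every component has at most $q$ vertices.

Take $q=\lceil K^4/\theta^2\rceil$, and remove nothing if $\nu\le q$. The removed regions hold $O(n/\sqrt q)=O(n\theta/K^2)$ BSs. Cancel every handover whose tail or new head is one of them. This loses weight $O(n/K)$.

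Let the cold BSs of each component form a block, and likewise those of each removed region. Blocks have size at most $2^dpq\le K^{C_0}$. No region is split, so (b) holds. The tail of a surviving handover lies in the region of $H_e$, and a chord joins $H_e$ to its new head. So the resulting flow $Y_2$ satisfies (a).

**7. Removing overloads.** For a flow $Y$ obtained by reducing the amounts of $Y_2$, define
$$E(Y)=\sum_{i\in S\setminus D_0}w_i\big(\Delta_i(Y)-\Delta_i^{\rm sh}\big)^++\big(\text{weight taken from }D_0\text{ by }Y_1\text{ but not by }Y\big).$$
The cancelled weight is $O(n/K)$, and the load entering a cold BS $j$ has risen by at most $\chi_j$. By (2) and (12), $E(Y_2)\lesssim n/K$.

Among these flows with $E(Y)\le E(Y_2)$, choose $Y$ of least total amount. It satisfies (a) and (c).

Suppose that $j\in S\setminus D_0$ has $\Delta_j(Y)>\Delta_j^{\rm sh}$ and is the head of a handover of positive amount. Reduce that handover slightly. If its tail is also $j$, then $E$ does not change. Otherwise, the term of $j$ falls by $w_j$ times the head load removed, and the term of the tail rises by at most the weight removed. By (2) and (7), $E$ does not increase. This contradicts the choice of $Y$.

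Thus every $j\in S\setminus D_0$ with $\Delta_j(Y)>\Delta_j^{\rm sh}$ receives nothing, so $\Delta_j(Y)\le0$. Put $\gamma_i=(\Delta_i(Y)-\Delta_i^{\rm sh})^+$ for $i\in S\setminus D_0$. For $o\in W$, put $\gamma_o=0$ if $o$ is fragile, and $\gamma_o=\chi_o$ otherwise. Then $\gamma_o\le\sigma_o^*/2$, and
$$\sum_{i\in S\setminus D_0}w_i\gamma_i+\sum_{o\in W}\frac{\gamma_o}{(\sigma_o^*)^2}\le E(Y)+K^4\sum_j\chi_j\lesssim\frac nK.$$
This proves (d). ∎
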